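# The Label Cost of Accurate Metric-Fair Learning under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lan [2022] give an active learner that meets an individual fairness budget $\varepsilon$ with $O(\log\frac1\varepsilon)$ labels under a coefficient condition, but with no accuracy guarantee. We determine the label cost of fairness when accuracy is required. Labels are binary with a fixed Massart noise margin, and bias is the expected amount by which a random pair violates its fairness constraint.

Given the Bayes classifier, a polynomial-time learner uses $O(1/\varepsilon^2)$ random labels to return a predictor of bias at most $\varepsilon$ that is at least as accurate as *every* perfectly fair predictor. It needs no hypothesis class, and the bound does not depend on the instance space or the similarity measure. Every active learner needs $\Omega(1/\varepsilon^2)$ labels for this task, even on two points.

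When the Bayes classifier is unknown, the marginal is known and the similarity is a worst-case pseudometric, the cost is additive. Excess error $\eta$ then takes the labels of ordinary active learning, up to constant factors in $\eta$, plus $\Theta\big(\frac{1}{\varepsilon(\varepsilon+\eta)}\big)$.

## 1 INTRODUCTION

A model that scores people is individually fair if similar people receive similar scores [Dwork et al., 2012]. Approximate metric-fairness (AMF) relaxes this requirement by a budget $\varepsilon$. The standard guarantees for AMF take on the order of $1/\varepsilon^2$ labeled instances, times the complexity of a hypothesis class [Rothblum and Yona, 2018].

Cao and Lan [2022] asked whether active learning can lower this cost. They obtained $O(\log\frac1\varepsilon)$ labels when a certain coefficient is bounded. Their theorem concerns fairness alone, and they examine accuracy by experiment. A constant model, however, is perfectly fair and needs no labels. So we ask: *how many labels does individual fairness add to the cost of learning an accurate model?*

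Fairness can cost labels even when the Bayes classifier is known. If two similar individuals have different best labels, one of their predictions has to give way, and it is cheaper to move the one whose label is noisier. The best fair predictor therefore depends on the noise level. This is an arbitrary function on the instance space, so one might expect the cost to grow with the dimension of the space. We show that it does not.

The following results are for binary labels, absolute error, a fixed noise margin and fixed confidence. Bias means the expected size of a violation.

- **Upper bound (Theorem 3.3).** Given the Bayes classifier, $O(1/\varepsilon^2)$ random labels and polynomial time suffice for bias $\varepsilon$ and *zero* excess error over all perfectly fair predictors. The similarity measure is arbitrary. A classifier whose excess error is a small multiple of $\varepsilon^2$ can replace the Bayes classifier, at the price of twice that excess.
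- **Lower bound (Theorem 4.1).** Every active learner needs $\Omega(1/\varepsilon^2)$ labels for this task. This holds on an instance where the coefficient of Cao and Lan equals 1.
- **Additive law (Theorem 4.2).** For a known marginal and worst-case pseudometrics, fair learning with small excess error $\eta$ costs the labels of unconstrained active learning at accuracy $\Theta(\eta)$, plus $\Theta\big(\frac1{\varepsilon(\varepsilon+\eta)}\big)$. We make no running-time claim here.

Active learning thus keeps its savings on the accuracy part of the problem, but in the worst case it saves only a constant factor on the fairness part. The rate $\frac1{\varepsilon(\varepsilon+\eta)}$ is also tight for the violation probability used by Cao and Lan, when the Bayes classifier is given, $\beta\le\frac12$ is fixed and the model may be randomized (Corollary 3.5).

Our efficient learner never estimates the noise level. We analyze it in a norm weighted by each individual's unknown label reliability. In that norm, the gradient of the error is known without labels, and one noisy label gives an unbiased gradient of a reweighted fairness penalty.

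Section 2 discusses earlier work. Section 3 gives the learners, and Section 4 gives the lower bound and the additive law. Section 5 treats computation, and Section 6 states what remains open.

## 2 BACKGROUND

### 2.1 INDIVIDUAL FAIRNESS

Dwork et al. [2012] compute the best fair predictor on a given population with given losses. Rothblum and Yona [2018] prove that AMF generalizes for classes of bounded Rademacher complexity. We use their error measure and their $\ell_1$ fairness loss. Bechavod et al. [2020] and Jung et al. [2021] also work within a hypothesis class.

Without a class, known rates for Lipschitz prediction depend on the dimension [Gottlieb et al., 2017, Xue et al., 2026]. Petersen et al. [2021] post-process a given model on a similarity graph, with the aim of staying close to that model's outputs. In group fairness, it is well known that optimal fair rules depend on class probabilities and not only on the Bayes classifier [Menon and Williamson, 2018].

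### 2.2 ACTIVE LEARNING

Under a fixed Massart margin, classes of finite star number can be learned with $\mathrm{polylog}(1/\eta)$ labels [Hanneke and Yang, 2015]. Lower bounds usually come from testing the bias of coins [Kääriäinen, 2006, Castro and Nowak, 2008], and ours does too. Puchkin and Zhivotovskiy [2021] let a learner abstain in order to pay for its estimation error. The fairness budget plays a similar role here.

### 2.3 FAIRNESS IN ACTIVE LEARNING

The closest studies are Cao and Lan [2022] and Shen et al. [2022]. The latter obtain metric-fairness and label efficiency for homogeneous halfspaces under distributional assumptions. Camilleri et al. [2023] treat group fairness. We know of no earlier matching bounds on the labels needed to compete with all individually fair predictors.

We borrow three ideas from other areas. Alternating between objective and constraint steps is the switching subgradient method [Polyak, 1967, Lan and Zhou, 2020]. Updating a whole function from one sample is familiar from stochastic optimal transport [Genevay et al., 2016, Mensch and Peyré, 2020]. Section 3.3 describes a solution through the neighborhoods of a few sampled points, as in graph containers and dense graph testing [Kleitman and Winston, 1982, Goldreich et al., 1998].

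## 3 ACCURATE AMF LEARNING

Let $(x,y)$ be a random example with $x\sim D$ on $X$ and $y\in\{0,1\}$. Let $x'\sim D$ be independent of it. A *predictor* is a function $h:X\to[0,1]$, and its error is $\mathrm{err}(h)=\mathbb E|h(x)-y|$. A *classifier* takes values in $\{0,1\}$, and $f^*$ is the Bayes classifier.

The distribution has *margin* $\gamma$ if $|2\Pr\{y=1\mid x\}-1|\ge\gamma$ almost surely. We assume the usual measurability, which is automatic for countable $X$. The letter $C$ denotes absolute constants.

**Definition 3.1.** A *tolerance* is a symmetric function $c:X\times X\to[0,1]$. The signed violation of $h$ is
$$\phi_h(x,x')=\mathrm{sign}\big(h(x)-h(x')\big)\,\big(|h(x)-h(x')|-c(x,x')\big)_+ .$$
The *bias* of $h$ is $V(h)=\mathbb E|\phi_h|$, and its *squared bias* is $Q(h)=\mathbb E\phi_h^2$. We call $h$ *perfectly fair* if $V(h)=0$. We write $\mathrm{OPT}$ for the infimum of the error over all perfectly fair predictors.

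Both $V$ and $Q$ are convex, and $V\le\sqrt Q$. For a metric $d$, the tolerance $\min\{1,d\}$ gives the constraint of Dwork et al.

The *$(\alpha,\beta)$ tolerance* equals $\beta$ if $d(x,x')\le\alpha$ and 1 otherwise. For this tolerance, the fairness measure of Cao and Lan is
$$\Delta_{\alpha,\beta}(h)=\Pr\{d(x,x')\le\alpha,\ |h(x)-h(x')|>\beta\}=\Pr\{\phi_h\neq0\}\ \ge\ V(h).$$

Fix a base classifier $f$ and a number $\gamma\in(0,1]$. Let $z=(2f(x)-1)(2y-1)$, which is $+1$ if the label agrees with $f$ and $-1$ otherwise. Define
$$s(x)=\mathbb E[z\mid x],\qquad w=\max\{s,\gamma\},\qquad r=\mathbb E[w-s],\qquad W(h)=\mathbb E\big[w\,|h-f|\big].$$
The learners know $f$ and $\gamma$, but not $s$, $w$ or $r$. Since $|h-f|=(2f-1)(f-h)$, the functional $W$ is affine on predictors.

**Lemma 3.2.** *For all predictors $h$ and $g$,*
$$\mathrm{err}(h)=\mathrm{err}(f)+\mathbb E\big[s\,|h-f|\big],\qquad \mathrm{err}(h)-\mathrm{err}(g)\le W(h)-W(g)+r. \tag{1}$$
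*If the distribution has margin $\gamma$, then $r\le2(\mathrm{err}(f)-\mathrm{err}(f^*))$.*

*Proof.* The identity follows from $|h-y|=|f-y|+z|h-f|$. The inequality follows because $w\ge s$ and $|g-f|-|h-f|\le1$.

Under the margin condition, $w=s$ wherever $f=f^*$. Elsewhere $s\le-\gamma$, so $w-s\le2|s|$. Finally, $\mathrm{err}(f)-\mathrm{err}(f^*)=\mathbb E[|s|\,\mathbb I\{f\ne f^*\}]$. $\square$

### 3.1 AN EFFICIENT LEARNER WITHOUT A HYPOTHESIS CLASS

Algorithm 1 aims at squared bias $q$. While the current predictor is fair enough, it moves toward $f$. Otherwise it takes one label and updates everyone who is in violation with the labeled individual. They are pulled toward that individual if the label agrees with $f$, and pushed away if it does not.

Set
$$b=\frac{\gamma}{80},\quad \rho=\frac{\gamma^3q}{2560},\quad L=\Big\lceil\frac2\rho\Big\rceil,\quad n=\Big\lceil\frac{2+2\ln(2/\delta)}{\rho}\Big\rceil,\quad k=\Big\lceil\frac{12}{q}\ln\frac{2n(L+1)}{\delta}\Big\rceil .$$
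The routine $\mathrm{Test}(h)$ draws $k$ fresh unlabeled pairs and *passes* if the average of $\phi_h^2$ over them is at most $q/2$. The map $\mathrm{clip}$ projects onto $[0,1]$.

---

**Algorithm 1** Accurate AMF Learning

**Input:** base classifier $f$, tolerance $c$, parameters $\gamma,q,\delta$.

1. Set $h\equiv\frac12$, and let $\mathcal L$ be an empty list.
2. For $t=1,\dots,n$, do (a) and then (b).
   - (a) For $j=0,\dots,L$:
     - If $\mathrm{Test}(h)$ fails, go to (b).
     - If $j=L$, stop and return $f$.
     - Append $h$ to $\mathcal L$, and set $h\leftarrow\mathrm{clip}\big(h+(2f-1)/L\big)$.
   - (b) Draw an example $(x_t,y_t)$ and compute $z_t$. Set $h(\cdot)\leftarrow\mathrm{clip}\big(h(\cdot)-b\,z_t\,\phi_h(\cdot,x_t)\big)$.

**Output:** the average of the predictors in $\mathcal L$.

---

**Theorem 3.3.** *Let the space, the distribution and the tolerance be arbitrary. Let $q>0$ and $\delta\in(0,1)$, and suppose $r\le\gamma^3q/256$. Algorithm 1 uses at most $n=\big\lceil 5120\,(1+\ln\frac2\delta)/(\gamma^3q)\big\rceil$ labels. With probability at least $1-\delta$, its output $\hat h$ satisfies*
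$$Q(\hat h)\le q,\qquad \mathrm{err}(\hat h)\le\inf\{\mathrm{err}(g):Q(g)\le\gamma^2q/32\}+r\ \le\ \mathrm{OPT}+r .$$

In particular, suppose the distribution has margin $\gamma$, and take $f=f^*$ and $q=\varepsilon^2$. Then $r=0$, so $V(\hat h)\le\varepsilon$ and $\mathrm{err}(\hat h)\le\mathrm{OPT}$.

For the proof, fix a predictor $g$ with $Q(g)\le\gamma^2q/32$. Define the potential $\Phi(h)=\mathbb E[w\,(h-g)^2]$.

**Lemma 3.4.** *Suppose $r\le\gamma^3q/256$ and $Q(h)>q/4$. Step (b), applied to $h$, lowers $\Phi$ by at least a random amount $Y$ that satisfies $\mathbb Ee^{-Y}\le e^{-\rho}$.*

*Proof.* Write $e=h-g$, and let a prime denote evaluation at $x'$. Define
$$I(x')=\mathbb E_x[w\,e\,\phi_h(x,x')],\qquad R(x')=\mathbb E_x[w\,\phi_h(x,x')^2],\qquad S=\mathbb E[ww'\phi_h^2].$$
Cauchy–Schwarz gives $|I|\le\sqrt R\le1$. Since $w\ge\gamma$,
$$\mathbb ER\le S/\gamma,\qquad S\ge\gamma^2Q(h)>\gamma^2q/4. \tag{2}$$
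Clipping does not increase the distance to $g$ at any point. Expanding the square, $\Phi$ therefore drops by at least
$$Y=2b\,z_tI(x_t)-b^2R(x_t).$$

We first bound $\mathbb E[z_tI(x_t)]=\mathbb E[wI]-\mathbb E[(w-s)I]$ from below. For every pair,
$$(e-e')\phi_h\ \ge\ |\phi_h|(|\phi_h|+c)-|\phi_h|(|\phi_g|+c)\ \ge\ \tfrac34\phi_h^2-\phi_g^2 .$$
The weight $ww'$ is symmetric and $\phi_h$ is antisymmetric. Hence
$$\mathbb E[wI]=\mathbb E[ww'e\,\phi_h]=\tfrac12\mathbb E[ww'(e-e')\phi_h]\ \ge\ \tfrac38S-\tfrac12Q(g).$$
Using $0\le w-s\le2$ and $\mathbb E[wR]=S$, we also have
$$\mathbb E[(w-s)I]\le\mathbb E\Big[\frac{wR}8+\frac{2(w-s)^2}{w}\Big]\le\frac S8+\frac{4r}\gamma .$$
Each of $Q(g)/2$ and $4r/\gamma$ is at most $\gamma^2q/64$, which is below $S/16$ by (2). Thus $\mathbb E[z_tI(x_t)]\ge S/8$, and so $\mathbb EY\ge bS/4-b^2S/\gamma$.

Next, $|Y|\le3b\sqrt{R(x_t)}\le1$, so $\mathbb EY^2\le9b^2S/\gamma$. The inequality $\exp(-Y)\le1-Y+Y^2$ now gives
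$$\mathbb E\exp(-Y)\le1-\frac{bS}4+\frac{10b^2S}{\gamma}=1-\frac{bS}8\le1-\rho\le\exp(-\rho). \qquad\square$$

*Proof of Theorem 3.3.* Call a test *wrong* if it passes with $Q(h)>q$ or fails with $Q(h)\le q/4$. By the multiplicative Chernoff bounds, each test is wrong with conditional probability at most $e^{-kq/12}$. There are at most $n(L+1)$ tests. So with probability at least $1-\delta/2$, none is wrong.

Let $Y_t$ be the variable of Lemma 3.4 in round $t$. Set $Y_t=\rho$ instead if step (b) of that round is not reached, or is reached with $Q(h)\le q/4$. Iterated conditioning gives $\mathbb E\exp\sum_t(\rho-Y_t)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{t=1}^nY_t\ge n\rho-\ln(2/\delta).$$
Assume that both events hold.

*Case 1: the algorithm returns $f$.* After $L$ consecutive moves in step (a) we have $h=f$. So $f$ passed a test, and $Q(f)\le q$. Since $W(f)=0\le W(g)$, (1) gives $\mathrm{err}(f)\le\mathrm{err}(g)+r$.

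*Case 2: the algorithm returns the average.* The list is nonempty, because the constant predictor passes the first test. Every member passed a test, so $Q(\hat h)\le q$ by convexity.

We have $(2f-1)(h-g)=|g-f|-|h-f|$. A move in step (a) therefore changes $\Phi$ by at most
$$-\frac2L\big(W(h)-W(g)\big)+\frac1{L^2}.$$
There are at most $nL$ such moves, and $n/L\le n\rho/2$. The potential starts at no more than $\frac14$ and stays nonnegative. Summing over all moves of both kinds,
$$\frac2L\sum_{h\in\mathcal L}\big(W(h)-W(g)\big)\le\frac14+\frac{n\rho}2-n\rho+\ln\frac2\delta<0 .$$
As $W$ is affine, $W(\hat h)<W(g)$. Then (1) gives $\mathrm{err}(\hat h)\le\mathrm{err}(g)+r$.

Finally, take a sequence of admissible $g$ whose errors decrease to the infimum. The events $\{Q(\hat h)\le q,\ \mathrm{err}(\hat h)\le\mathrm{err}(g)+r\}$ are nested, and each has probability at least $1-\delta$. So does their intersection. $\square$

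### 3.2 THE PROBABILITY OF A VIOLATION

Consider the $(\alpha,\beta)$ tolerance with $\beta\in(0,1)$. Taking $q=\varepsilon\tau^2$ in Theorem 3.3 gives $\Delta_{\alpha,\beta+\tau}(\hat h)\le\varepsilon$ by Markov's inequality. A guarantee with such a slack $\tau$ is the form of the passive bound of Cao and Lan.

Rounding with one shared random number removes the slack. Let $\kappa>0$ be the smallest gap in the grid $\mathcal G=\beta\mathbb Z\cup(1+\beta\mathbb Z)$. It depends only on $\beta$, and it equals $\beta$ when $1/\beta$ is an integer.

**Corollary 3.5.** *Let $\varepsilon\in(0,1)$ and $\eta\in[0,1]$. Put $q=\max\{\kappa^2\varepsilon^2,\,8\beta\kappa\varepsilon\eta\}$, and suppose $r\le\gamma^3q/256$. With*
$$O\Big(\frac{\log(2/\delta)}{\gamma^3\kappa^2\,\varepsilon(\varepsilon+\eta)}\Big)$$
*labels one obtains predictors $h_U$, indexed by a uniform $U\in[0,1)$, such that with probability at least $1-\delta$,*
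$$\mathbb E_U\,\Delta_{\alpha,\beta}(h_U)\le\varepsilon,\qquad \mathbb E_U\,\mathrm{err}(h_U)\le\mathrm{OPT}+r+\eta .$$

*Proof.* Run Algorithm 1 and shrink its output to $\tilde h=\frac12+(\hat h-\frac12)/(1+2\eta)$. This changes each prediction, and hence the error, by at most $\eta$.

Moreover $|\phi_{\tilde h}|\le(|\phi_{\hat h}|-2\beta\eta)_+$. This is at most $|\phi_{\hat h}|$, and for $\eta>0$ it is also at most $\phi_{\hat h}^2/(8\beta\eta)$. For either value of $q$ we get $V(\tilde h)\le\kappa\varepsilon$.

Let $\psi:\mathbb R\to\mathbb R$ be increasing, send consecutive points of $\mathcal G$ to consecutive integers, and be linear in between. It is $1/\kappa$-Lipschitz. Define
$$P_U(v)=\psi^{-1}(\lfloor\psi(v)+U\rfloor),\qquad h_U=P_U\circ\tilde h .$$
The map $P_U$ is monotone and satisfies $P_U(v+\beta)=P_U(v)+\beta$. It preserves $[0,1]$ because $0,1\in\mathcal G$. Also $\mathbb E_UP_U(v)=v$, so the expected error is unchanged. For $v\ge v'$,
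$$\Pr_U\{P_U(v)-P_U(v')>\beta\}=\Pr_U\{P_U(v)>P_U(v'+\beta)\}\le(v-v'-\beta)_+/\kappa .$$
Averaging over pairs gives $\mathbb E_U\Delta_{\alpha,\beta}(h_U)\le V(\tilde h)/\kappa\le\varepsilon$. The label count follows from $q\ge\kappa^2\varepsilon(\varepsilon+\eta)/2$. $\square$

### 3.3 AN ARBITRARY BASE CLASSIFIER

Theorem 3.3 needs $r$ to be small compared with $q$. For pseudometrics we can remove this condition, if $D$ is known and computation is unrestricted.

**Theorem 3.6.** *Suppose $c$ is a pseudometric and the learner knows $D$. Let $f$ be any classifier, $\gamma\in(0,1]$, $\varepsilon,\delta\in(0,1)$ and $\eta\ge0$. From*
$$n\ \ge\ C\,\frac{1/\gamma+\ln(1/\delta)}{\gamma\varepsilon\,(\eta+\gamma\varepsilon)}$$
*random examples one can find $\hat h$ such that, with probability at least $1-\delta$, $V(\hat h)\le\varepsilon$ and $\mathrm{err}(\hat h)\le\mathrm{OPT}+r+\eta$.*

We build a sequence of small function classes. For every fair predictor, one class contains a nearly fair predictor whose gain in accuracy is proportional to the complexity of that class.

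Let $A=\{f=1\}$ and $B=\{f=0\}$. For $u:X\to[0,1]$, let $h_u$ equal $1-u$ on $A$ and $u$ on $B$. Thus $u=|h_u-f|$ is the amount by which each individual gives way.

For $v:X\to[0,1]$ and an integer $\lambda\ge1$, define
$$\theta_{v,x}(x')=\big(1-c(x,x')-v(x')\big)_+\,\mathbb I\{f(x')\ne f(x)\},$$
$$p_v(x,t)=\Pr_{x'}\{\theta_{v,x}(x')>t\},\qquad T_\lambda v(x)=\int_0^1\min\{1,\lambda p_v(x,t)\}\,dt .$$
Here $\theta_{v,x}(x')$ is how far $x$ must give way if $x'$ gives way by $v(x')$.

Put $\mathcal V_1=\{0\}$. For $\mu=2,4,8,\dots$ put
$$\mathcal V_\mu=\{\mathbb I_A\,T_{\lceil2\mu/\gamma\rceil}v+\mathbb I_B\,T_\mu\tilde v\ :\ v,\tilde v:X\to[0,1]\},\qquad \mathcal U_\mu=\mathrm{conv}(\mathcal V_\mu\cup\mathcal V_{\mu/2}).$$

Let $\mathcal R_n(\mathcal F)$ be the supremum over $x_1,\dots,x_n$ of $\mathbb E\sup_{F\in\mathcal F}|\frac1n\sum_i\sigma_iF(x_i)|$, where the $\sigma_i$ are independent uniform signs. We use three standard facts [Bartlett and Mendelson, 2002, Vershynin, 2018].

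1. Indicators of a set family of VC dimension at most $\lambda$ have $\mathcal R_n\le C\sqrt{\lambda/n}$.
2. $\mathcal R_n$ is unchanged by convex hulls and is subadditive under sums and unions. Composing with a $K$-Lipschitz map that fixes 0 multiplies it by at most $2K$.
3. For a class with values in $[-1,1]$, with probability at least $1-\delta$, all empirical means are within $2\mathcal R_n+\sqrt{2\ln(1/\delta)/n}$ of the true means.

**Lemma 3.7.** $\mathcal R_n(\mathcal U_\mu)\le C\sqrt{\mu/(\gamma n)}$.

*Proof.* Fix $t\in[0,1]$. The function $x\mapsto1-(1-p_v(x,t))^\lambda$ is the average, over independent $\zeta_1,\dots,\zeta_\lambda\sim D$, of the indicator of
$$\{x:\ a_j(x)>v(\zeta_j)\text{ for some }j\}.$$
Here $a_j(x)=1-c(x,\zeta_j)-t$ if $f(\zeta_j)\ne f(x)$, and $a_j(x)=-1$ otherwise.

For fixed $\zeta$, the complements of these sets are preimages of lower orthants of $\mathbb R^\lambda$ under one fixed map. Their VC dimension is therefore at most $\lambda$. By Fact 1 and Jensen's inequality, the functions $1-(1-p_v(\cdot,t))^\lambda$ have complexity at most $C\sqrt{\lambda/n}$.

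On $p\le1/\lambda$, the derivative of $1-(1-p)^\lambda$ is at least $\lambda/e$. So $\min\{1,\lambda p\}$ is an $e$-Lipschitz function of $1-(1-p)^\lambda$ that fixes 0. Applying Fact 2 and integrating over $t$ gives $\mathcal R_n(\{T_\lambda v\}_v)\le C\sqrt{\lambda/n}$.

Multiplying by $\mathbb I_A$ or $\mathbb I_B$ only deletes sample points, so it preserves this bound. Fact 2 finishes the proof. $\square$

**Lemma 3.8.** *Suppose $V(f)>\varepsilon$. For every perfectly fair $g$ there are $\mu\in\{2,4,8,\dots\}$ and $u\in\mathcal U_\mu$ with $V(h_u)\le\varepsilon$ and $W(h_u)\le W(g)-\gamma\varepsilon\mu/16$.*

*Proof.* Let $u^*=|g-f|$. Since $g$ is perfectly fair, $u^*(x)+u^*(x')\ge1-c(x,x')$ for almost every $(x,x')\in A\times B$.

For each $\mu=1,2,4,\dots$ we will find $u_\mu\in\mathcal V_\mu$ and $\Gamma_\mu\in[0,1]$ with
$$V(h_{u_\mu})\le2\Gamma_\mu/\mu,\qquad W(h_{u_\mu})\le W(g)-\gamma\Gamma_\mu/2. \tag{3}$$
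For $\mu=1$, take $u_1=0$ and $\Gamma_1=\mathbb Eu^*$. Then (3) holds because $V(f)=2\mathbb E[\mathbb I_A(x)\mathbb I_B(x')(1-c)]\le2\Gamma_1$ and $W(g)\ge\gamma\Gamma_1$.

*Step 1: Two pointwise bounds.* Fix $v$, $x$ and $\lambda$. Abbreviate $\theta=\theta_{v,x}$, $p(t)=p_v(x,t)$, $M=\min\{1,\lambda p\}$ and $T=T_\lambda v(x)$. Define
$$G(x)=\int_0^{u^*(x)}(1-M)\,dt,\qquad E(x)=\int_{u^*(x)}^1p\,dt=\mathbb E_{x'}(\theta-u^*(x))_+ .$$
Then
$$T\le u^*(x)-G(x)+\lambda E(x),\qquad \mathbb E_{x'}(\theta-T)_+\le G(x)/\lambda+E(x). \tag{4}$$
The first bound follows by splitting the integral for $T$ at $u^*(x)$. For the second, note that
$$\theta-T=\int_0^1(\mathbb I\{\theta>t\}-M)\,dt\le\int_0^1\mathbb I\{\theta>t\}(1-M)\,dt .$$
The right side is nonnegative, so $\mathbb E(\theta-T)_+\le\int_0^1p(1-M)\,dt$. Now use $p(1-M)\le(1-M)/\lambda$ below $u^*(x)$ and $p(1-M)\le p$ above it.

*Step 2: The construction.* Let $\mu\ge2$ and $\lambda=\lceil2\mu/\gamma\rceil$. Set
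$$u_A=T_\lambda u^*,\qquad u_B=T_\mu u_A,\qquad u_\mu=\mathbb I_Au_A+\mathbb I_Bu_B .$$
Apply Step 1 with $(u^*,\lambda)$ on $A$ and with $(u_A,\mu)$ on $B$. Let $\Gamma_A=\mathbb E[\mathbb I_AG]$, $\Gamma_B=\mathbb E[\mathbb I_BG]$ and $\Gamma_\mu=\Gamma_A+\Gamma_B\le1$.

On $A$ we have $E=0$ almost everywhere, by the fairness of $g$. So the second bound in (4) gives
$$J:=\mathbb E\big[\mathbb I_A(x)\mathbb I_B(x')\,(1-c-u_A(x)-u^*(x'))_+\big]\le\Gamma_A/\lambda .$$
On $B$ we have $\mathbb E[\mathbb I_BE]=J$. The first bound in (4), together with $\gamma\le w\le1$, gives
$$W(h_{u_\mu})-W(g)\le-\gamma\Gamma_\mu+\mu J\le-\gamma\Gamma_\mu/2 .$$
The second bound in (4), applied on $B$, gives
$$\mathbb E\big[\mathbb I_A(x)\mathbb I_B(x')\,(1-c-u_A(x)-u_B(x'))_+\big]\le\Gamma_B/\mu+J\le\Gamma_\mu/\mu. \tag{5}$$

*Step 3: There are no other violations.* If $f(x)=f(\tilde x)$, the triangle inequality gives $|\theta_{v,x}-\theta_{v,\tilde x}|\le c(x,\tilde x)$. Hence $p_v(\tilde x,t+c(x,\tilde x))\le p_v(x,t)$. It follows that $u_A$ is 1-Lipschitz on $A$ and $u_B$ is 1-Lipschitz on $B$. So no pair within $A$ or within $B$ is violated.

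For $x,\tilde x\in A$ and $x'\in B$,
$$1-c(\tilde x,x')-u_A(\tilde x)\le1-c(\tilde x,x')-u_A(x)+c(x,\tilde x)\le1-u_A(x)+c(x,x').$$
The last expression is nonnegative, so it bounds $\theta_{u_A,x'}$ and hence $u_B(x')$. In other words, $h_{u_\mu}(x')-h_{u_\mu}(x)\le c(x,x')$.

Thus $V(h_{u_\mu})$ is twice the left side of (5). This proves (3).

*Step 4: Choosing the scale.* Let $\mu$ be the smallest power of two with $\Gamma_\mu\le\varepsilon\mu/4$. It exists because $\Gamma_\mu\le1$. It is at least 2 because $\Gamma_1\ge V(f)/2>\varepsilon/2$.

By minimality, $\omega=\varepsilon\mu/(8\Gamma_{\mu/2})$ is less than 1. Let $u=(1-\omega)u_\mu+\omega u_{\mu/2}$. By (3) and convexity,
$$V(h_u)\le\frac\varepsilon2+\frac{4\omega\Gamma_{\mu/2}}\mu=\varepsilon,\qquad W(h_u)-W(g)\le-\frac{\omega\gamma\Gamma_{\mu/2}}2=-\frac{\gamma\varepsilon\mu}{16}.\qquad\square$$

*Proof of Theorem 3.6.* If $V(f)\le\varepsilon$, return $f$ and apply (1). Otherwise define
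$$\mathrm{pen}(\mu)=C_0\sqrt{\mu\,(1/\gamma+\ln(1/\delta))/n}$$
for a large absolute constant $C_0$.

The signs $z_i$ do not affect Rademacher complexity. Apply Lemma 3.7 and Fact 3 with failure probability $\delta/\mu$ at scale $\mu$. With probability at least $1-\delta$,
$$\Big|\frac1n\sum_iz_iu(x_i)-\mathbb E[su]\Big|\le\mathrm{pen}(\mu)\quad\text{for all }\mu\in\{2,4,\dots\}\text{ and }u\in\mathcal U_\mu .$$

Among all pairs $(\mu,u)$ with $u\in\mathcal U_\mu$ and $V(h_u)\le\varepsilon$, the learner minimizes $\frac1n\sum_iz_iu(x_i)+\mathrm{pen}(\mu)$ to within $\mathrm{pen}(2)$. It returns the corresponding $h_u$.

Given a perfectly fair $g$, compare this choice with the pair $(\mu,u)$ from Lemma 3.8. By (1),
$$\mathrm{err}(\hat h)\le\mathrm{err}(h_u)+3\,\mathrm{pen}(\mu)\le\mathrm{err}(g)+r+3\,\mathrm{pen}(\mu)-\gamma\varepsilon\mu/16 .$$
For every $\mu\ge1$ we have $(\eta+\gamma\varepsilon\mu)^2\ge\mu\gamma\varepsilon(\eta+\gamma\varepsilon)$. The assumed sample size therefore gives $3\,\mathrm{pen}(\mu)\le(\eta+\gamma\varepsilon\mu)/16$, and the theorem follows. $\square$

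## 4 ACTIVE AMF LEARNING

An *active learner* with budget $n$ adaptively chooses at most $n$ points, with repetition allowed. For each choice it receives an independent label from the conditional distribution at that point. Such a learner can simulate any pool-based learner when $D$ is known.

The learners of Section 3 use only random examples. We now show that, for a fixed margin, choosing the examples cannot improve their worst-case rates.

**Theorem 4.1.** *Let $\alpha>0$, $\beta\in(0,\frac12]$, $\gamma\in(0,\frac14]$, $\varepsilon>0$ and $\eta\ge0$, with $\varepsilon+\eta/\gamma\le\frac1{160}$. There are a finite set $X\subset\mathbb R$ with uniform $D$ and a classifier $f^*$ for which the following holds under the $(\alpha,\beta)$ tolerance.*

*Suppose an active learner knows $D$ and $f^*$. Suppose that, for every label distribution with margin $\gamma$ and Bayes classifier $f^*$, its output satisfies $V(h)\le\varepsilon$ and $\mathrm{err}(h)\le\mathrm{OPT}+\eta$ with probability at least $\frac34$. Then its budget satisfies*
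$$n\ \ge\ \frac{1}{C\,\gamma\varepsilon\,(\eta+\gamma\varepsilon)} .$$
*If $\eta\le\gamma\varepsilon$, then $X$ has two points.*

*Proof.* Let $m=\max\{1,\lceil\eta/(\gamma\varepsilon)\rceil\}$ and $\nu=160\gamma m\varepsilon$. Then $\eta\le\gamma m\varepsilon$, $m\varepsilon\le\frac1{160}$ and $\nu\le\gamma$.

Take the points $a_i=3\alpha i$ and $b_i=3\alpha i+\alpha$ for $i=1,\dots,m$. The only similar pairs of distinct points are the pairs $\{a_i,b_i\}$. Let $f^*(a_i)=1$ and $f^*(b_i)=0$, and use $f=f^*$.

In each pair, one point is *firm*, with $s=\gamma+\nu$. The other has $s=\gamma$. The firm points are chosen independently and uniformly.

*Step 1: A good output identifies most firm points.* Moving every non-firm point by $1-\beta$ gives a perfectly fair predictor. So
$$\mathrm{OPT}\le\mathrm{err}(f^*)+\gamma(1-\beta)/2 .$$

Let $h$ be a good output and put $u=|h-f^*|$. Let $v_i=(1-\beta-u(a_i)-u(b_i))_+$, with average $\bar v$. Then $V(h)\ge\bar v/(2m)$, so $\bar v\le2m\varepsilon$.

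In each pair, guess that the point with smaller $u$ is firm, breaking ties by a fixed rule. Let $F$ be the fraction of wrong guesses. If guess $i$ is wrong, the firm point has $u\ge(1-\beta-v_i)/2\ge\frac14-\frac{v_i}2$. By (1),
$$\mathrm{err}(h)-\mathrm{err}(f^*)\ge\frac\gamma2(1-\beta-\bar v)+\frac\nu2\Big(\frac F4-\frac{\bar v}2\Big).$$
Comparing with $\mathrm{err}(h)\le\mathrm{OPT}+\eta$ gives
$$F\le\frac{8(\eta+\gamma m\varepsilon)}\nu+4m\varepsilon\le\frac1{10}+\frac1{40}=\frac18 .$$
The output is good with probability at least $\frac34$, so $\mathbb EF\le\frac38$.

*Step 2: Identification needs many labels.* Swapping the firm point of pair $i$ affects only the queries to that pair. For each such query, the probability that $z=1$ changes by $\nu/2$ and stays in $[\frac12,\frac34]$. Each query therefore contributes KL divergence at most $(\nu/2)^2/\frac3{16}=4\nu^2/3$.

Let $N_i$ be the number of queries to pair $i$. By the chain rule and Pinsker's inequality, the swap changes the law of the transcript by at most $\sqrt{2\nu^2\mathbb EN_i/3}$ in total variation. Average over the firm points and over $i$, using $\sum_iN_i\le n$ and Jensen's inequality. This gives
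$$\mathbb EF\ge\frac12\Big(1-\sqrt{\frac{2\nu^2n}{3m}}\Big).$$
With Step 1, we obtain $n\ge3m/(32\nu^2)=1/(C\gamma^2\varepsilon^2m)$. Finally, $m\le1+\eta/(\gamma\varepsilon)$. $\square$

The lower bound also covers the randomized models of Corollary 3.5. Their mean $\mathbb E_Uh_U$ has error $\mathbb E_U\mathrm{err}(h_U)$ and bias at most $\mathbb E_U\Delta_{\alpha,\beta}(h_U)$. It covers Theorem 3.6 as well, because setting $c(x,x)=0$ turns the tolerance on this $X$ into a metric without changing any violation.

### 4.1 THE LABEL COST IS ADDITIVE

Let $X$ be countably infinite. Let $H$ be a class of classifiers, at least one of which takes each value infinitely often. Consider all distributions with margin $\gamma$ and $f^*\in H$, and active learners that know $D$ and $\gamma$. We compare two worst-case budgets, each for success probability $1-\delta$.

- $\Lambda(\eta,\delta)$ is the least budget for finding a classifier of error at most $\mathrm{err}(f^*)+\eta$.
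- $\Lambda_{\rm fair}(\varepsilon,\eta,\delta)$ is the least budget for finding, given any pseudometric tolerance, a predictor with $V(h)\le\varepsilon$ and $\mathrm{err}(h)\le\mathrm{OPT}+\eta$.

**Theorem 4.2.** *Let $\gamma,\delta\in(0,\frac14]$ and $\varepsilon,\eta>0$, with $\varepsilon+\eta/\gamma\le\frac1{160}$. Put $N=\frac1{\gamma\varepsilon(\eta+\gamma\varepsilon)}$. Then*
$$\frac12\Lambda(2\eta,\delta)+\frac NC\ \le\ \Lambda_{\rm fair}(\varepsilon,\eta,\delta)\ \le\ \Lambda\Big(\frac\eta4,\frac\delta2\Big)+C\Big(\frac1\gamma+\ln\frac1\delta\Big)N .$$

*Proof.* For the upper bound, first learn $f$ with excess error $\eta/4$. Lemma 3.2 gives $r\le\eta/2$. Then apply Theorem 3.6 with $\eta/2$ and $\delta/2$ to fresh examples.

For the lower bound, first take the discrete metric, under which every predictor is perfectly fair. Thresholding $h$ at $\frac12$ at most doubles $|h-f^*|$ at each point. By (1), it at most doubles the excess error. Hence $\Lambda_{\rm fair}\ge\Lambda(2\eta,\delta)$.

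Next, place the instance of Theorem 4.1 on $m$ positive and $m$ negative points of a classifier in $H$, with all other distances equal to 1. This gives $\Lambda_{\rm fair}\ge N/C$. Average the two bounds. $\square$

For example, fix $\gamma$, $\delta$ and a class $H$ of finite star number. Then $\mathrm{polylog}(1/\eta)+O(1/\varepsilon^2)$ labels suffice. The exponential savings in $\eta$ therefore survive under any fixed positive fairness budget. They are lost once $\varepsilon\le\eta$, where $\Omega(1/\eta^2)$ labels are necessary.

### 4.2 THE COUNTER AMF COEFFICIENT

The logarithmic bound of Cao and Lan assumes that their counter AMF coefficient is bounded. This coefficient is the supremum over $t>0$ of $P(t)/t$, where $P(t)$ is the probability that a random pair is violated by some model with $\Delta_{\alpha,\beta}\le t$.

**Example 4.3.** Take the two-point instance of Theorem 4.1 with the class of affine models, which realizes every predictor on two points. Every model has $\Delta_{\alpha,\beta}\in\{0,\frac12\}$. So $P(t)=0$ for $t<\frac12$ and $P(t)=\frac12$ otherwise, and the coefficient is 1.

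Yet $\Omega(1/(\gamma\varepsilon)^2)$ labels are needed to reach $\Delta_{\alpha,\beta}\le\varepsilon$ with error within $\gamma\varepsilon$ of the best perfectly fair affine model. A bounded coefficient thus cannot yield a logarithmic label bound together with this accuracy guarantee.

## 5 IMPLEMENTATION

Algorithm 1 updates a function on all of $X$, but it can be stored compactly. For each round, keep $x_t$, $z_t$, the value of $h$ at $x_t$ before step (b), and the number of moves made in step (a).

To evaluate the current predictor at a new point $x$, compute $f(x)$ and the values $c(x,x_t)$, and replay the updates on a single number. Consecutive moves in step (a) merge into one, so this takes $O(n)$ operations. Evaluating the final average takes at most $O(nL)$ operations.

Training uses $O(nLk)$ unlabeled instances and $O(n^2Lk)$ operations. Here a sample, an arithmetic step and an evaluation of $f$ or $c$ each count as one operation. All these quantities are polynomial in $1/\gamma$, $1/q$ and $\log(1/\delta)$.

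If $x_t$ is in violation with nobody, step (b) changes nothing and its label can be skipped. This resembles the query rule of Cao and Lan. By Theorem 4.1, it cannot improve the worst-case dependence on $\varepsilon$.

## 6 CONCLUSION

For binary labels with a fixed noise margin, turning the Bayes classifier into a predictor of bias $\varepsilon$ that matches the best perfectly fair predictor costs $\Theta(1/\varepsilon^2)$ labels. The upper bound is efficient and holds for every similarity measure, and the lower bound holds for every active learner. With a known marginal and a worst-case pseudometric, the cost of fairness adds to the cost of ordinary active learning.

Four limitations remain:

1. Our upper and lower bounds differ by a factor of $1/\gamma$.
2. The tight bound for the violation probability without slack uses a randomized model.
3. The efficient learner needs a base classifier close to Bayes, and we have not shown the learner without this requirement to be efficient.
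4. The results concern absolute error and do not cover squared-loss regression.
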